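# How Far the Minorization Constant Can Be Overestimated in TD-based Adaptive Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal difference (TD) policy of Iki, Horiguchi, Yasuda and Kurano is average optimal for $N$-state Markov decision processes whose unknown transition probabilities are at least $\delta$, but its update uses the number $\delta$. We run it with $\rho\delta$ instead, and ask which $\rho>0$ preserve optimality for all models and all state-dependent Robbins–Monro step sizes. For fixed $\alpha=N\delta<1$ and arbitrary $N$, the answer is exactly $\rho\le(2-\alpha)/(1-\alpha)$. For fixed $N\ge3$ and arbitrary $\delta$, it is exactly $\rho\le2(N-1)/(N-2)$. If both are arbitrary, the bound $2$ is sharp even for the step size $n^{-p}$ at the $n$-th visit to a state, $1/2<p<1$. Beyond each bound we construct a model with $N+1$ actions in which the policy, with suitable step sizes and exploration rate $O(t^{-1/2})$, almost surely earns the worst possible average reward.

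**Keywords:** adaptive Markov decision processes, temporal difference method, average reward, minorization condition, sharp threshold.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [7] constructed an adaptively optimal policy for finite Markov decision processes (MDPs) whose unknown transition probabilities are all at least $\delta$. Their TD update subtracts $\delta\sum_\ell v(\ell)$, which turns the Bellman operator into a contraction. Each state may therefore have its own Robbins–Monro step sizes. A controller who does not know the transition probabilities must, however, replace $\delta$ by a guess $\eta$. The theorem of [7] covers $\eta\le\delta$. We ask how far it extends to $\eta>\delta$.

With a free coefficient $\eta$, the update belongs to the family of relative value iteration and differential TD methods [1, 12]. Their general convergence theory requires step sizes that are balanced between states; see [13, Assumptions 2.3 and 2.4]. The closest results without balance concern policy evaluation with a common step size. Blaser, Wang and Zhang [5] proved convergence for every $\eta>0$ on-policy, and for $\eta\le2\delta$ off-policy. The latter bound comes from a diagonal dominance criterion of Bierkens and Ran [4]. Antrobius and Zhang [2] found an off-policy example with unstable mean dynamics. Its transition matrix has zero entries, so it does not locate a threshold for $\eta/\delta$.

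In this paper we find that threshold. Put
$$\alpha=N\delta,\qquad \beta=1-\alpha,\qquad c=\eta-\delta,\qquad \rho=\eta/\delta ,$$
where $N$ is the number of states. For $c\ge0$, Theorem 1 shows that the conclusions of [7] remain true whenever
$$(N-1)\,c\,\beta<\alpha+c. \tag{1}$$
Diagonal dominance of the rows gives (1) without the factor $\beta$. We gain this factor by showing that the sums of the errors over subsets of states form an asynchronous contraction. For $c>0$, Theorem 2 gives a counterexample whenever
$$(N-1)\,c\,\frac{\beta-c}{1+c}>\alpha+c. \tag{2}$$
In it, with exploration rate $O(t^{-1/2})$, the values diverge and the policy earns the worst possible average reward, almost surely.

Conditions (1) and (2) leave a gap for an individual pair $(N,\delta)$. The gap closes as $N\to\infty$ with $\alpha$ fixed, and as $\delta\to0$ with $N$ fixed. This gives the exact bounds $(2-\alpha)/(1-\alpha)$ and $2(N-1)/(N-2)$ for $\rho$. Theorem 3 obtains the same failure for every $\rho>2$ with polynomial visit-count step sizes.

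We now fix the notation. The state space is $S=\{1,\dots,N\}$ with $N\ge2$, the action space $A$ has $2\le K<\infty$ elements, and $r$ is a reward function on $S\times A$. For $0<\delta\le1/N$, let $\mathbb Q_\delta$ be the set of transition laws $q=(q_{ij}(a))$ with all entries at least $\delta$. The state and action at time $t$ are $X_t$ and $\Delta_t$. We write $E_t$ for expectation given $\mathcal F_t=\sigma(X_0,\Delta_0,\dots,X_t)$, and $N_t(i)=\#\{s\le t:X_s=i\}$. A policy is *average optimal* if it maximizes
$$\liminf_{t\to\infty}\frac1t\,E\sum_{s<t}r(X_s,\Delta_s)$$
from every initial state.

For $x\in\mathbb R^S$ and $U\subset S$, put $x(U)=\sum_{i\in U}x(i)$ and $\operatorname{sp}(x)=\max x-\min x$. The maximum and Euclidean norms are $\|x\|$ and $|x|$. The unit vectors are $u_i$, the all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top$. Asymptotic statements about random sequences hold almost surely, and "eventually" allows a random starting time.

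Section 2 contains the contraction argument and two unstable linear systems. Section 3 proves optimality, Section 4 constructs the counterexamples, and Section 5 gives numerical values.

## 2 Preliminary lemmas

We use the following standard facts. Every $\mathcal F_t$ is finite, so integrability is automatic.

**Lemma 1 (cf. [6, Chapter 2]).** *Let $d_t$ and $y_t$ be $\mathcal F_{t+1}$-measurable.*

*(i) If $E_td_t=0$, then $\sum d_t$ converges almost surely on $\{\sum E_td_t^2<\infty\}$. Hence, by Kronecker's lemma, $\sum_{s<t}d_s=o(m_t)$ whenever $0<m_t\uparrow\infty$ is adapted and $\sum E_td_t^2/m_t^2<\infty$.*

*(ii) If the $y_t$ are nonnegative and uniformly bounded, then almost surely $\sum y_t=\infty$ if and only if $\sum E_ty_t=\infty$.*

Step sizes $\gamma_t(i)\ge0$ will be $\mathcal F_t$-measurable and satisfy
$$\sum_t\gamma_t(i)I_{\{X_t=i\}}=\infty,\qquad \sum_t\gamma_t(i)^2I_{\{X_t=i\}}<\infty\qquad(i\in S). \tag{3}$$

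The next lemma makes no other assumption on the law of $X_t$. After a change of coordinates, its proof is the usual argument for asynchronous contractions (cf. [11]).

**Lemma 2.** *Let $c\ge0$, and assume (1) and (3). Let $e_t\in\mathbb R^S$ be adapted, with $e_{t+1}=e_t+\gamma_t(X_t)Z_tu_{X_t}$ and $Z_t$ measurable for $\mathcal F_{t+1}$. Put $M_t=1+\max_{s\le t}\|e_s\|$. Suppose that $|Z_t|\le CM_t$ for a constant $C$, and that*
$$E_tZ_t=\zeta_t-e_t(X_t)-c\,e_t(S),\qquad |\zeta_t|\le\beta\|e_t\|+o(M_t). \tag{4}$$
*Then $e_t\to0$.*

*Proof.* Define
$$F_k=\frac{k\,(1+c(N-k))}{1+c}\quad(0\le k\le N),\qquad \|x\|_*=\max_{\emptyset\ne U\subset S}\frac{|x(U)|}{F_{|U|}}.$$
Then $\|x\|\le F_1\|x\|_*$, and (1) says exactly that $\beta F_1<1$. Expanding both sides verifies
$$(1+c)F_k=1+F_{k-1}+cF_{N-k}\qquad(1\le k\le N). \tag{5}$$

Fix $U$ with $|U|=k\ge1$. For $i\in U$ we have
$$-e(i)-c\,e(S)=-(1+c)\,e(U)+e(U\setminus\{i\})-c\,e(S\setminus U).$$
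Thus $x_t=e_t(U)/F_k$ satisfies
$$x_{t+1}=(1-\lambda_t)x_t+\lambda_t(z_t+W_t),\qquad \lambda_t=(1+c)\gamma_t(X_t)I_{\{X_t\in U\}},$$
where
$$W_t=\frac{Z_t-E_tZ_t}{(1+c)F_k},\qquad z_t=\frac{\zeta_t+e_t(U\setminus\{X_t\})-c\,e_t(S\setminus U)}{(1+c)F_k}\,I_{\{X_t\in U\}}.$$
By (4) and (5), $|z_t|\le\kappa\|e_t\|_*+o(M_t)$, where
$$\kappa=\max_{1\le k\le N}\frac{\beta F_1+F_{k-1}+cF_{N-k}}{1+F_{k-1}+cF_{N-k}}<1.$$

Let $\ell=\limsup\|e_t\|_*/M_t<\infty$ and $\epsilon>0$. By Lemma 1, $\sum\lambda_tW_t/M_t$ converges. Choose $t_0$ such that all sums of consecutive terms of this series from $t_0$ on are at most $\epsilon$ in modulus. Increase it so that $\lambda_t\le1$ and $|z_t|\le(\kappa\ell+\epsilon)M_t$ for $t\ge t_0$. With $\Lambda_{s,t}=\prod_{j=s}^{t-1}(1-\lambda_j)$,
$$x_t=\Lambda_{t_0,t}x_{t_0}+\sum_{s=t_0}^{t-1}\Lambda_{s+1,t}\lambda_sz_s+\sum_{s=t_0}^{t-1}(\Lambda_{s+1,t}M_s)\frac{\lambda_sW_s}{M_s}.$$
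The first term tends to zero by (3). The second has modulus at most $(\kappa\ell+\epsilon)M_t$. The third has modulus at most $\epsilon M_t$ by Abel summation, because $\Lambda_{s+1,t}M_s$ is nondecreasing in $s$.

Taking the maximum over $U$ and letting $\epsilon\to0$ gives $\ell\le\kappa\ell$, so $\|e_t\|=o(M_t)$. If $M_t\to\infty$, this would imply $M_t-1=o(M_t)$. Hence $M_t$ is bounded and $e_t\to0$. □

We turn to the linear systems behind the counterexamples. Let $P$ be a stochastic matrix with entries at least $\delta$ and stationary distribution $\mu$. A *schedule* is a periodic, right-continuous step function $\tau\mapsto w(\tau,\cdot)\in[0,\infty)^S$ in which no coordinate vanishes identically. Constant schedules are given period 1. For $\eta>0$ consider
$$\dot x=-B(\tau)x,\qquad B(\tau)=\operatorname{diag}\big(\mu_iw(\tau,i)\big)L,\qquad L=\mathrm{Id}-P+\eta J. \tag{6}$$
Its *multipliers* are the eigenvalues of the solution map over one period. We call (6) *unstable* if some multiplier has modulus greater than 1, and a *saddle* if in addition none has modulus 1.

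**Lemma 3.** *Suppose that (6) is unstable. Then it becomes a saddle when $P$ is replaced by $P_\sigma=(1-\sigma)P+\sigma J/N$ for a suitable $\sigma\in(0,1)$. This holds both when $w$ is kept fixed and when $w(\tau,i)=\mu_i^{-p}$ varies with the stationary distribution, for a fixed $p$.*

*Proof.* The period map $\Psi_\sigma$ is real analytic in $\sigma$ on a neighbourhood of $[0,1]$. A multiplier of modulus 1 makes $\det(\mathrm{Id}-\Psi_\sigma\otimes\Psi_\sigma)$ vanish.

At $\sigma=1$ the matrix $L$ is symmetric and positive definite, and
$$\frac{d}{d\tau}x^\top Lx=-2\sum_i\mu_iw(\tau,i)\,(Lx)(i)^2 .$$
If this derivative vanishes throughout a period, then $x$ is constant and $Lx=0$, so $x=0$. Thus $\Psi_1$ is a strict contraction in the norm defined by $L$. The determinant is therefore nonzero at $\sigma=1$ and has finitely many zeros in $[0,1]$. Instability persists for small $\sigma$ by continuity. □

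**Lemma 4.** *If $c>0$ and (2) holds, then (6) is a saddle for some $P$ with entries at least $\delta$ and some schedule whose values are unit vectors $u_i$.*

*Proof.* Put $n=N-1$ and $P_{ij}=\delta+\beta I_{\{j=N\}}$, so that
$$(Lx)(i)=x(i)-\beta x(N)+c\,x(S).$$
The schedule activates one state at a time, for a duration $T$, in the order
$$N,\ 1,2,\dots,n,\ N,\ n,\dots,2,1 .$$
Since $L_{ii}>0$, the solution map of a phase in which $i$ is active converges as $T\to\infty$. Its limit is the *relaxation* that solves $(Lx)(i)=0$ for $x(i)$. By continuity and Lemma 3, it suffices to find an eigenvalue greater than 1 for the product of these relaxations.

Write $\Sigma=x(1)+\dots+x(n)$ and $y=(\beta-c)x(N)$. Relaxing $N$ erases the old value of $x(N)$ and sets
$$y=-\theta\Sigma,\qquad \theta=\frac{c(\beta-c)}{\alpha+c}.$$
Relaxing $k\le n$ changes $x(k)$ so that $x(k)+c\Sigma=y$ afterwards. Hence the first half of the period induces a linear map $\Gamma_\theta$ on the first $n$ coordinates. If $R$ reverses their order, the whole period induces $(R\Gamma_\theta)^2$.

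Regard $\theta$ as a free parameter. Since $\Gamma_\theta-\Gamma_0$ is $\theta$ times a fixed matrix of rank one, $\det(\mathrm{Id}+R\Gamma_\theta)$ is affine in $\theta$. We examine it at two points.

At $\theta=0$, each relaxation minimizes $\sum_{k\le n}x(k)^2+c\Sigma^2$ in one coordinate. A full sweep strictly decreases this form at every nonzero vector, and $R$ preserves it. So $R\Gamma_0$ has spectral radius less than 1, and the determinant is positive.

At $\theta_0=(1+c)/n$, start from $x(k)=-1+c(n-2k+1)$. Then $\Sigma=-n$ and $y=1+c$. The sweep adds exactly 2 to each coordinate in turn, because
$$x(k)+2+c(2k-n)=1+c.$$
Also $x(k)+2=-x(n+1-k)$. Hence $R\Gamma_{\theta_0}x=-x$, and the determinant vanishes.

Condition (2) is the inequality $\theta>\theta_0$, so the determinant is negative. Therefore $\det(s\,\mathrm{Id}+R\Gamma_\theta)=0$ for some $s>1$, and $s^2$ is the required eigenvalue. □

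The second system has a large group of states feeding a frequently visited state, as does the example in [2]. We insert a nearly deterministic delay between them, which brings the critical ratio down to 2.

**Lemma 5.** *Let $\rho>2$ and $1/2<p<1$. There are $N$, $\delta<1/N$ and $P$ with entries at least $\delta$ such that (6) is a saddle for $\eta=\rho\delta$ and $w(\tau,i)=\mu_i^{-p}$.*

*Proof.* Take positive integers $n,m$ and $\alpha\in(0,1)$. Partition $S$ into a layer $S_0$ of size $n^2m$, layers $S_1,\dots,S_n$ of size $m$, and a single state $S_{n+1}$. Put $\delta=\alpha/N$. With probability $\alpha$ the chain jumps to a uniform state of $S$. Otherwise it moves to a uniform state of the next layer, or stays in $S_{n+1}$ if it is already there.

On $S_k$ we have $\mu_i=\delta\omega_k$, where
$$\omega_0=1,\quad \omega_1=1+\beta n^2,\quad \omega_k=1+\beta\omega_{k-1}\ \ (2\le k\le n),\quad \omega_{n+1}=\frac{1+\beta m\omega_n}{\alpha}.$$
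Let $d_k=\omega_k^{1-p}$. For $\operatorname{Re}\lambda>0$ define
$$x_{n+1}=\frac{\alpha}{\alpha+\lambda/d_{n+1}},\qquad x_k=\frac{\alpha+\beta x_{k+1}}{1+\lambda/d_k}\quad(0\le k\le n).$$
These functions are holomorphic and bounded by 1 in modulus. Let the vector $x$ equal $x_k$ on $S_k$. If
$$1+(\rho-1)\,x(S)/N=0, \tag{7}$$
then $c\,x(S)=-\alpha$, and substitution gives $-Bx=\delta^{1-p}\lambda x$. By Lemma 3 it is enough to solve (7) with $\operatorname{Re}\lambda>0$.

Let first $m\to\infty$ and then $\alpha\to0$. Locally uniformly in $\lambda$, the mean $x(S)/N$ converges to a function within $2/(n+1)$ of
$$\prod_{k=0}^n(1+\lambda/\bar d_k)^{-1},\qquad \bar d_0=1,\quad \bar d_k=(n^2+k)^{1-p}\quad(k\ge1).$$
Since $p>1/2$, the sum $T_n=\sum_k1/\bar d_k$ tends to infinity, while each term is at most 1. So with $\lambda=z/T_n$ the product converges locally uniformly to $e^{-z}$ as $n\to\infty$.

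The function $1+(\rho-1)e^{-z}$ has the zero $\log(\rho-1)+\pi\sqrt{-1}$ in the open right half-plane. Choose $n$ large, then $\alpha$ small, then $m$ large. Rouché's theorem on a small disc around this zero gives a solution of (7). □

## 3 TD-based adaptive policies with an overestimated constant

The following is the algorithm of [7] with $\eta>0$ in place of $\delta$. The index of the exploration rate is shifted by one.

**Algorithm $(\eta)$.** Start with $v_0=0$. At time $t$:

1. Let $\hat q^t$ be the empirical transition law, with a fixed stochastic row for each state–action pair not yet tried.
2. Let $f_t(i)$ maximize $r(i,a)+\sum_j\hat q^t_{ij}(a)v_t(j)$, with a fixed rule for ties. Choose $\Delta_t=f_t(X_t)$ with probability $1-\varepsilon_t(X_t)$, and otherwise choose uniformly among the other actions. At $t=0$ any distribution may be used.
3. Observe $X_{t+1}$ and set $v_{t+1}=v_t+\gamma_t(X_t)Z_tu_{X_t}$, where
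$$Z_t=r(X_t,\Delta_t)+v_t(X_{t+1})-v_t(X_t)-\eta\,v_t(S).$$

**Condition (C).** The step sizes satisfy (3). The rates $\varepsilon_t(i)\in(0,1)$ are $\mathcal F_t$-measurable and tend to zero, and $\sum_t\varepsilon_t(i)I_{\{X_t=i\}}=\infty$ for every $i$.

For $q\in\mathbb Q_\delta$ we have $\Pr(X_{t+1}=i\mid\mathcal F_t)\ge\delta$. By Lemma 1, deterministic sequences satisfying Condition $(*)$ of [7] therefore satisfy (C), and $\liminf N_t(i)/t\ge\delta$ under every policy. In particular the rule
$$\varepsilon_t(i)=(N_t(i)+K+1)^{-1} \tag{8}$$
from the experiment in [7] satisfies (C) and is $O(1/t)$.

**Lemma 6 (cf. [7, Lemma 5]).** *Let $q\in\mathbb Q_\delta$ and assume (C). Then $\hat q^t\to q$, and $\{t:\Delta_t\ne f_t(X_t)\}$ has density zero.*

*Proof.* Eventually every action has conditional probability at least $\varepsilon_t(X_t)/K$. By Lemma 1(ii) every state–action pair is tried infinitely often, so the strong law of large numbers gives $\hat q^t\to q$. By Lemma 1(i), the number of nongreedy actions before time $t$ is $\sum_{s<t}\varepsilon_s(X_s)+o(t)=o(t)$. □

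For $q\in\mathbb Q_\delta$ the optimality equation
$$h(i)+g=\max_a\Big\{r(i,a)+\sum_jq_{ij}(a)h(j)\Big\} \tag{9}$$
has a solution, and $g$ is the optimal average reward [7, 10]. We normalize $h$ by $\eta\,h(S)=g$ and put $e_t=v_t-h$.

**Theorem 1.** *Let $q\in\mathbb Q_\delta$ and assume (C). Suppose that $0<\eta\le\delta$, or that $\eta>\delta$ and (1) holds. Then $v_t\to h$ and $t^{-1}\sum_{s<t}r(X_s,\Delta_s)\to g$ almost surely. In particular, Algorithm $(\eta)$ is average optimal.*

*Proof.* If $\eta<\delta$, replace $\delta$ by $\eta$. We may thus assume $c\ge0$ and (1). Clearly $|Z_t|\le CM_t$. Since $\hat q^t\to q$ and $\varepsilon_t\to0$,
$$E_t\big[r(X_t,\Delta_t)+v_t(X_{t+1})\big]=\max_a\Big\{r(X_t,a)+\sum_jq_{X_tj}(a)v_t(j)\Big\}+o(M_t).$$
The numbers $q_{ij}(a)-\delta$ are nonnegative and sum to $\beta$ over $j$. By (9), the maximum above therefore differs from $h(X_t)+g+\delta e_t(S)$ by at most $\beta\|e_t\|$. This proves (4), and Lemma 2 gives $v_t\to h$.

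It follows that $f_t(i)$ eventually attains the maximum in (9). By Lemma 6, outside a set of times of density zero,
$$r(X_t,\Delta_t)=g+h(X_t)-\sum_jq_{X_tj}(\Delta_t)h(j).$$
The right side is $g$ plus a telescoping term plus a bounded martingale difference. Its time average tends to $g$, and bounded convergence gives average optimality. □

**Remark.** Lemma 2 also applies to one-step off-policy differential TD [5, 12], started at zero, where $Z_t$ is multiplied by a bounded importance ratio. Suppose the target chain $P$ has entries at least $\delta$, and let $h$ solve its Poisson equation with the above normalization. Then the conditional mean of the update term is $-(Le_t)(X_t)$, so (4) holds. Under (3), this extends the range $\eta\le2\delta$ of [5] to the range of Theorem 1. For $\alpha<1$ that range contains $0<\eta\le\delta(2-\alpha)/(1-\alpha)$.

## 4 Models in which the policy earns the worst reward

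Fix $p\in(1/2,1)$, and put $a_t=(t+1)^{-p}$ and $\tau_t=\sum_{s<t}a_s$. Fix $P,w,\eta$ and $\delta<1/N$ for which (6) is a saddle. We use one of two step-size rules:

- **(a)** $\gamma_t(i)=a_tw(\tau_t,i)$;
- **(b)** $\gamma_t(X_t)=N_t(X_t)^{-p}$, in which case the schedule is $w(\tau,i)=\mu_i^{-p}$.

Both satisfy (3). The exploration rates are assumed to satisfy (C) and $\varepsilon_t(i)=O(t^{-1/2})$.

For $\xi\in(0,1)$ define an MDP with $A=\{0,1,\dots,N\}$ by
$$q_{ij}(0)=(1-\xi)P_{ij}+\frac{\xi}{N},\qquad q_{ij}(a)=(1-\xi)P_{ij}+\xi\big(\delta+\beta I_{\{j=a\}}\big)\quad(a\ge1),$$
$$r(i,a)=I_{\{a=0\}}+I_{\{i=1\}}-q_{i1}(a).$$
Then $q\in\mathbb Q_\delta$. The last two terms of $r$ are a potential-based shaping term [8], included to keep the TD noise nondegenerate. Their time average tends to zero under every policy. So the average reward is the frequency of action 0, with best value $g=1$ and worst value 0. Equation (9) is solved by $h=u_1+\text{const}$.

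By Lemma 6, the score of action $a\ge1$ in Step 2 minus that of action 0 equals
$$-1+\xi\beta\big(e_t(a)-e_t(S)/N\big)+o(1)\big(1+\operatorname{sp}(e_t)\big).$$
Since $\operatorname{sp}(e)/N\le\max e-e(S)/N\le\operatorname{sp}(e)$, eventually
$$\operatorname{sp}(e_t)\le\frac1{2\xi}\ \Rightarrow\ f_t(X_t)=0,\qquad \operatorname{sp}(e_t)\ge C_0:=\frac{2N}{\xi\beta}\ \Rightarrow\ f_t(X_t)\ne0. \tag{10}$$

We must show that the span is large at almost all times. Theorems on the avoidance of unstable points, such as [9], only exclude convergence to those points. To obtain growth we use an indefinite quadratic form, following Chetaev's method, and handle the Markov noise by the Poisson equation (cf. [3]).

Below, $C$ denotes deterministic constants that do not depend on $\xi$. Put
$$b_t=a_t+|e_t|^2,\qquad G_t=\sum_{s\le t}b_s,\qquad \bar G_t=G_t+\max_{s\le t}\frac{b_s}{a_s}.$$
Then $b_t\le a_t\bar G_t$ and $\bar G_t\uparrow\infty$. The temporal difference is
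$$Z_t=Y_t+e_t(X_{t+1})-e_t(X_t)-\eta\,e_t(S), \tag{11}$$
where $Y_t=-I_{\{\Delta_t\ne0\}}+I_{\{X_{t+1}=1\}}-q_{X_t1}(\Delta_t)$. We have $|Y_t|\le2$. Conditioning also on $\Delta_t$ shows that $E_tY_t^2\ge\delta(1-\delta)\ge\delta/2$.

**Lemma 7.** *Let $H(\tau)$ be a continuous symmetric matrix function with the period of $w$, smooth on the closure of each interval where $w$ is constant. Put $\mathcal DH=\dot H-HB-B^\top H$ and $V_t=e_t^\top H(\tau_t)e_t/a_t$. Then*
$$V_t=\sum_{s<t}e_s^\top\mathcal DH(\tau_s)e_s+\sum_{s<t}a_s\,w(\tau_s,X_s)^2H_{X_sX_s}(\tau_s)\,E_sY_s^2+\mathcal R_t, \tag{12}$$
*where $|\mathcal R_t|\le(C\xi+o(1))G_t$. The constant may depend on $H$.*

*Proof.* We first prove the bound $|\mathcal R_t|\le C\xi G_t+o(\bar G_t)$.

*Step 1: basic estimates.* Write $\gamma_t(X_t)=a_tw_t$. Eventually
$$|w_t-w(\tau_t,X_t)|\le C\xi. \tag{13}$$
This is trivial for rule (a). For rule (b), the rows of $q$ are within $2\xi$ of those of $P$ in $\ell^1$. By Lemma 1, every limit point $\nu$ of $(N_t(i)/t)_{i\in S}$ satisfies $\|\nu-\nu P\|_1\le2\xi$ and $\nu_i\ge\delta$. Hence $\|\nu-\mu\|_1\le2\xi+\beta\|\nu-\mu\|_1$, which gives (13).

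By (10), eventually $\Pr(\Delta_t\ne0\mid\mathcal F_t)\le\varepsilon_t(X_t)+2\xi\operatorname{sp}(e_t)$. Since $\varepsilon_t=o(\sqrt{a_t})$, (11) gives
$$|E_tZ_t+(Le_t)(X_t)|\le(C\xi+o(1))\sqrt{b_t}. \tag{14}$$
Moreover, eventually $|e_{t+1}-e_t|\le Ca_t(1+|e_t|)=o(\sqrt{b_t})$. So a bounded quadratic form changes by $o(b_t)$ when $e_t$ is replaced by $e_{t+1}$.

Call $s$ a *switching time* if $w$ jumps in $(\tau_s,\tau_{s+1}]$. If there are any, the $k$-th has order $k^{1/(1-p)}$. As $p/(1-p)>1$, the sum of $a_s$ over switching times is finite. Since $b_s\le a_s\bar G_s$, the sum of $b_s$ over switching times $s<t$ is $o(\bar G_t)$. Errors of order $b_s$ at these times can therefore be ignored.

*Step 2: expansion.* We have $1/a_{s+1}-1/a_s\to0$ and $a_s|Z_s^2-Y_s^2|=o(b_s)$. Thus, away from switching times and with $H$ evaluated at $\tau_s$,
$$V_{s+1}-V_s=e_s^\top\dot He_s+2w_sZ_s\,(He_s)(X_s)+a_sw_s^2Y_s^2H_{X_sX_s}+o(b_s).$$
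Replacing $Y_s^2$ by $E_sY_s^2$ changes the sum by a convergent martingale. Replacing $Z_s$ by $E_sZ_s$ changes it by a martingale whose conditional variances are $O(b_s+b_s^2)$. This martingale is $o(\bar G_t)$ by Lemma 1, because
$$\sum_s\frac{b_s+b_s^2}{\bar G_s^2}\le\sum_s\frac{b_s}{G_s^2}+\sum_sa_s^2<\infty.$$
By (13) and (14), within the allowed error we may next replace $w_s$ by $w(\tau_s,X_s)$ and $E_sZ_s$ by $-(Le_s)(X_s)$. The middle term becomes $\sum_iI_{\{X_s=i\}}y_s^i$, where
$$y_s^i=-2w(\tau_s,i)\,(Le_s)(i)\,(He_s)(i).$$

*Step 3: averaging.* We have $|y_s^i|\le Cb_s$ and $\sum_{s<t}|y_{s+1}^i-y_s^i|=o(\bar G_t)$. Let $\chi$ solve $\chi-P\chi=u_i-\mu_i\mathbf 1$. Up to an error of at most $C\xi$,
$$I_{\{X_s=i\}}-\mu_i=\big[\chi(X_s)-\chi(X_{s+1})\big]+\big[\chi(X_{s+1})-E_s\chi(X_{s+1})\big].$$
Multiply by $y_s^i$ and sum over $s<t$. The first bracket contributes $o(\bar G_t)$, by summation by parts and $b_t\le a_t\bar G_t$. The second contributes $o(\bar G_t)$ by the martingale estimate of Step 2. The error contributes at most $C\xi G_t$. Finally, $\sum_i\mu_iy_s^i=-2e_s^\top HBe_s$. This proves (12) with $|\mathcal R_t|\le C\xi G_t+o(\bar G_t)$.

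*Step 4: removing $\bar G_t$.* Apply this result to $H=\mathrm{Id}$. It gives $b_t/a_t\le CG_t+o(\bar G_t)$. Taking running maxima shows that $\bar G_t=O(G_t)$, which completes the proof. □

**Lemma 8.** *For all sufficiently small $\xi>0$ there is $\kappa_0>0$ such that eventually $|e_t|\ge\exp(\kappa_0t^{1-p})$. If $w$ is constant, then also $\operatorname{sp}(e_t)\to\infty$. The bound on $\xi$ does not depend on the exploration rates or the initial state.*

*Proof.* Let $\Phi(\sigma,\tau)$ be the solution map of (6) from time $\tau$ to time $\sigma$. Since (6) is a saddle, Floquet theory gives complementary periodic projections $\Pi^+(\tau)\ne0$ and $\Pi^-(\tau)$ with
$$\Pi^\pm(\sigma)\Phi(\sigma,\tau)=\Phi(\sigma,\tau)\Pi^\pm(\tau).$$
These matrices decay exponentially as $\tau-\sigma\to\infty$ for the sign $+$, and as $\sigma-\tau\to\infty$ for the sign $-$. Define
$$x^\top H^+(\tau)x=\int_{-\infty}^\tau|\Pi^+(\sigma)\Phi(\sigma,\tau)x|^2d\sigma,\qquad x^\top H^-(\tau)x=\int_\tau^\infty|\Pi^-(\sigma)\Phi(\sigma,\tau)x|^2d\sigma.$$
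For $\ell>0$, Lemma 7 applies to $H=\ell H^+-H^-$. Differentiating along solutions gives
$$x^\top\mathcal DH\,x=\ell|\Pi^+x|^2+|\Pi^-x|^2\ge\tfrac12\min(\ell,1)|x|^2. \tag{15}$$

We claim that $\sum_iw(\tau,i)^2H^+_{ii}(\tau)$ has positive average over a period. Otherwise $\Pi^+(\tau)u_i=0$ whenever $w(\tau,i)>0$, so $\Pi^+B=0$. Then
$$\frac{d}{d\tau}\,\Pi^+(0)\Phi(0,\tau)=\Phi(0,\tau)\Pi^+(\tau)B(\tau)=0 .$$
This is impossible, since $\Pi^+(0)\Phi(0,\tau)$ is nonzero at $\tau=0$ and tends to zero.

Each state has conditional probability at least $\delta$ at each step. The claim and Lemma 1 thus give $\kappa_1>0$, independent of $\xi$, such that eventually
$$\sum_{s<t}a_sw(\tau_s,X_s)^2H^+_{X_sX_s}(\tau_s)\ge\kappa_1\tau_t .$$
The second sum in (12) is then at least $(\ell\kappa_1\delta/2-C)\tau_t$, where $C$ comes from $H^-$ alone. Fix $\ell\ge1$ so that this is at least $\tau_t$. Since $b_t\le a_t\bar G_t=o(G_t)$, (12) and (15) give
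$$V_t\ge\big(\tfrac12-C\xi-o(1)\big)G_t.$$
For small $\xi$ it follows that eventually $|e_t|^2\ge\kappa_2a_tG_t$, with $\kappa_2>0$. Hence $G_t\ge(1+\kappa_2a_t)G_{t-1}$ eventually, and $G_t$ grows at least exponentially in $\tau_t$. As $\tau_t$ has order $t^{1-p}$, the first assertion follows.

Now let $w$ be constant, so that $\Pi^\pm$ and $H^\pm$ are constant. Write $B=D(\mathrm{Id}-P)+\eta\,d\mathbf 1^\top$, where $D$ is positive diagonal and $d=D\mathbf 1$. On the range $\mathcal U$ of $\Pi^+$, all eigenvalues of $B$ have negative real part.

Suppose that $\mathbf 1\in\mathcal U$. Then $d=B\mathbf 1/(N\eta)\in\mathcal U$, so $\mathcal U$ is also invariant under $D(\mathrm{Id}-P)$. The eigenvalues of this matrix have nonnegative real parts, by Gershgorin's theorem. Hence $\operatorname{tr}(B|_{\mathcal U})\ge\eta\mathbf 1^\top d>0$, a contradiction.

Thus $\Pi^-\mathbf 1\ne0$, and we can choose a second, small value of $\ell$ with $\mathbf 1^\top H\mathbf 1<0$. Apply (12) to this $H$. Its second sum is $O(\tau_t)=o(G_t)$, by the growth just proved. After decreasing $\xi$ if necessary, (15) gives $e_t^\top He_t>0$ eventually. The compact set $\{x:|x|=1,\ x^\top Hx\ge0\}$ contains no constant vector. Therefore $\operatorname{sp}(e_t)/|e_t|$ is eventually bounded away from zero. □

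We say that Algorithm $(\eta)$ *fails completely* on a model if the best and worst average rewards of the model are 1 and 0, while from every initial state
$$\|v_t\|\to\infty\quad\text{and}\quad\frac1t\sum_{s<t}r(X_s,\Delta_s)\to0\qquad\text{almost surely.}$$

**Theorem 2.** *Suppose that $\eta>\delta$ and (2) holds. There are an MDP with $N$ states, $N+1$ actions and $q\in\mathbb Q_\delta$, and deterministic step sizes $\gamma_t(i)\ge0$ with $\sum_t\gamma_t(i)=\infty$ and $\sum_t\gamma_t(i)^2<\infty$, with the following property. Algorithm $(\eta)$ fails completely for all exploration rates that satisfy (C) and are $O(t^{-1/2})$.*

*Proof.* Take $P$ and $w$ from Lemma 4, rule (a), and $\xi$ from Lemma 8. Call $t$ *flat* if $\operatorname{sp}(e_t)\le C_0$. By (10) and Lemma 6, it remains to show that flat times have density zero.

Consider a late phase of the schedule, with active state $k$. Only $e_t(k)$ changes during the phase. Let $m$ be the value of one of the other coordinates, and suppose the phase has a first flat time $t_1$. All inactive coordinates are then within $C_0$ of $m$, and $|m|\ge|e_{t_1}|/\sqrt N-C_0$. The phase has length $O(t_1^p)$. So by Lemma 8, $a_t|m|$ is as large as we please throughout a sufficiently late phase.

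Put $y_t=e_t(k)/m-1$. At each visit to $k$ during the phase, (11) gives
$$y_{t+1}=(1-a_t\lambda_t)y_t-a_t\big(N\eta+O(1/|m|)\big),\qquad\lambda_t\in\{\eta,1+\eta\},$$
where the value of $\lambda_t$ depends on whether $X_{t+1}=k$. Consequently $y_t\le C_0/|m|$ implies
$$y_{t+1}\le C_0/|m|-a_t\eta<-C_0/|m|.$$
Thus the phase has no flat time after the first visit to $k$ at or after $t_1$.

A given state is avoided for $n$ consecutive steps with conditional probability at most $(1-\delta)^n$. By the Borel–Cantelli lemma, all waiting times beginning before $t$ are $O(\log t)$. There are $O(t^{1-p})$ phases before time $t$, so the number of flat times is $O(t^{1-p}\log t)=o(t)$. □

**Theorem 3.** *Let $\rho>2$ and $1/2<p<1$. There are $N$, $\delta$ and an MDP with $N$ states, $N+1$ actions and $q\in\mathbb Q_\delta$ with the following property. Algorithm $(\rho\delta)$ with $\gamma_t(X_t)=N_t(X_t)^{-p}$ fails completely for all exploration rates that satisfy (C) and are $O(t^{-1/2})$.*

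*Proof.* Take $P$ from Lemma 5, rule (b), and $\xi$ from Lemma 8. Then $\operatorname{sp}(e_t)\to\infty$. By (10), action 0 is eventually never greedy, and by Lemma 6 its frequency tends to zero. □

This is consistent with the theory of balanced step sizes, since $n^{-p}$ with $p<1$ violates [13, Assumption 2.3(iii)]. Lemma 5 also shows that the constant 2 in the $D$-stability criterion of [4, Corollary 2.14(iii)] cannot be increased.

Call $\rho>0$ *admissible for* $(N,\delta)$ if Algorithm $(\rho\delta)$ is average optimal for every finite action space, every $r$, every $q\in\mathbb Q_\delta$ and all sequences satisfying (C).

**Corollary 1.** *Let $\rho>0$.*

*(i) Fix $\alpha\in(0,1)$. Then $\rho$ is admissible for $(N,\alpha/N)$ for all $N\ge2$ if and only if $\rho\le(2-\alpha)/(1-\alpha)$.*

*(ii) Fix $N\ge3$. Then $\rho$ is admissible for $(N,\delta)$ for all $\delta\in(0,1/N]$ if and only if $\rho\le2(N-1)/(N-2)$. For $N=2$, every $\rho$ is admissible.*

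*(iii) Fix $p\in(1/2,1)$, the step sizes $N_t(X_t)^{-p}$ and the exploration rule (8). Then Algorithm $(\rho\delta)$ is average optimal for all $N$, all $\delta$ and all models with $q\in\mathbb Q_\delta$ if and only if $\rho\le2$.*

*Proof.* The case $\rho\le1$ is contained in Theorem 1. For $\rho>1$, dividing (1) and (2) by $\delta$ turns them into
$$(N-1)(\rho-1)\beta<N+\rho-1,\qquad (N-1)(\rho-1)\frac{\beta-c}{1+c}>N+\rho-1 .$$
The first inequality holds if $(\rho-1)\beta\le1$. Since $\beta<1$, it also holds if $(N-2)(\rho-1)\le N$. Theorem 1 then gives all the positive assertions.

If $\alpha$ is fixed and $(\rho-1)\beta>1$, the second inequality holds for large $N$, because $c\to0$. If $N$ is fixed and $(N-2)(\rho-1)>N$, it holds for small $\delta$, because $\beta\to1$ and $c\to0$. Theorem 2 gives necessity in (i) and (ii), and Theorem 3 gives it in (iii). □

The counterexamples use state-dependent step sizes of order at most $t^{-p}$, $1/2<p<1$. We make no claim of failure for a common step size or for harmonic visit-count step sizes.

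## 5 A numerical example

The Toymaker's problem simulated in [7] has two states, and its smallest transition probability is $0.2$. By Corollary 1(ii), every $\eta>0$ gives an optimal policy there. This includes the value 1 in the caption of Figure 2 of [7], which the theorem of that paper does not cover.

With three states the choice matters. Take $\delta=0.01$ and $\eta=0.1$, the two values compared in Table 2 of [7]. In Lemma 4 we then have $c=0.09$ and $\theta=0.66>\theta_0=0.545$, and
$$-R\Gamma_\theta\approx\begin{pmatrix}0.556&0.549\\0.606&0.688\end{pmatrix}$$
has an eigenvalue of about $1.20$. Theorem 2 gives a model with three states and four actions, and step sizes, for which the algorithm fails completely.

Table 1 lists further values, calculated from (1) and (2) and rounded inwards. For $\alpha=1/2$ the limiting threshold is 3.

| $N$ | $\delta$ | $\alpha$ | always optimal (Theorem 1) | counterexample (Theorem 2) |
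|---|---|---|---|---|
| 3 | 0.01 | 0.03 | $\rho\le4.19$ | $4.77\le\rho\le27$ |
| 10 | 0.01 | 0.1 | $\rho\le2.40$ | $2.46\le\rho\le69$ |
| 100 | 0.005 | 0.5 | $\rho\le3.06$ | $3.14\le\rho\le94$ |
| 1000 | 0.0005 | 0.5 | $\rho\le3.006$ | $3.013\le\rho\le994$ |
| 1000 | 0.0009 | 0.9 | $\rho\le11.11$ | $12.4\le\rho\le98$ |

**Table 1.** Ranges of the overestimation factor $\rho=\eta/\delta$.
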